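# RATES OF CONVERGENCE FOR THE HANSON–RUSSO QUANTILE PROCESS WITH IRREGULAR ERRORS

Claude

*Autonomous unpublished manuscript*

Suppose the φ-process of Hanson and Russo is run with φ a quantile and with projection slope $R$, and suppose it converges to the root. Let the quantile curve have slope $\beta>0$ there, and let the response distribution behave like a power $\gamma>0$ on each side of its quantile. The sample quantile then has rate $n^{-1/(2\gamma)}$. We show that the process has the same rate if $\beta/R$ exceeds an explicit threshold. Below the threshold, with at most one value excepted, it approaches the root from one side at a slower power rate, which we determine. When the two sides have equal weight, the threshold falls from $1$ to $3-2\sqrt2$ as $\gamma$ increases. When $\beta/R$ is above the threshold and at most $1$, we identify the limit distribution.

*AMS subject classification.* 62L20.
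*Key words and phrases.* Stochastic approximation, sample quantile, nonstandard rates.

## 1. Introduction.

For each real $x$ let $F_x$ be a distribution which can be sampled. Fix $0<p<1$, put $q=1-p$, and let $x_0$ be the point at which the $p$-th quantile of $F_x$ equals $\alpha$. Hanson and Russo (1986) estimate the root of a general location functional φ by their φ-process. For the $p$-th quantile this is the quantile process of Hanson and Russo (1981), which depends on a number $R>0$ and runs as follows.

(1.1) The point $x_n$ is measurable with respect to the past $\mathcal B_{n-1}$. Given the past, $y_n$ has distribution $F_{x_n}$. Put $s_n=x_n-(y_n-\alpha)/R$.

(1.2) For $n\ge n_0$, $\;x_{n+1}=\min\{u:\#\{k\le n:s_k\le u\}\ge qn\}$.

We allow $n_0$ to be any finite random index.

Replacing the quantile in (1.2) by the mean gives the process of Robbins and Monro (1951). That process has the rate $n^{-1/2}$ of the sample mean when the slope at the root exceeds $R/2$ (Chung (1954), Sacks (1958)), and is slower otherwise (Major and Révész (1973)). A sample quantile, however, can converge at any power rate, since the density may vanish or be infinite at the quantile. We ask whether the quantile process inherits the rate of the sample quantile.

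We make two assumptions throughout.

(1.3) There are positive constants $\beta,\gamma,c_+,c_-$ such that, as $(x,t)\to(x_0,0)$,
$$F_x(\alpha+t)=p+g\big(t-\beta(x-x_0)\big)+o\big((|t|+|x-x_0|)^\gamma\big),$$
where $g(t)=c_+t^\gamma$ for $t\ge0$ and $g(t)=-c_-|t|^\gamma$ for $t<0$.

(1.4) $x_n\to x_0$ a.s.

Condition (1.3) holds if $y=\theta(x)+\varepsilon$ with $\theta(x_0)=\alpha$, $\theta'(x_0)=\beta$ and $P\{\varepsilon\le t\}-p\sim g(t)$. It does not require i.i.d. errors. Under (1.3), the sample quantile of $n$ observations taken at $x_0$ itself has error of order $n^{-1/(2\gamma)}$ (Smirnov (1952)).

By Theorem 3.1 of Hanson and Russo (1986), (1.4) holds if each $F_x$ has a unique $p$-th quantile, $x_0$ is the only root, and all quantile curves are nondecreasing with a common Lipschitz constant less than $2R$.

Put $b=\beta/R$, $\rho=1-b$ and $\psi(z)=-g(-Rz)$. For $\rho\geq0$ and $0\le\mu<1/\gamma$ define
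$$I_\pm(\mu)=\pm\int_0^1\psi\big(\pm(1-\rho s^{-\mu})\big)\,ds. \tag{1.5}$$
If $\rho>0$, then $I_\pm$ decreases continuously and strictly from a positive value to $-\infty$. Let $\lambda_\pm$ be its zero. If $\rho\le0$, put $\lambda_\pm=1/\gamma$.

The intuition is that $s_k-x_0$ is centered near $\rho(x_k-x_0)$. Without sampling fluctuations, an error proportional to $\pm k^{-\lambda}$ would therefore reproduce itself in (1.2) exactly when $I_\pm(\lambda)=0$. This rate competes with $n^{-1/(2\gamma)}$.

Define $b_\pm\in(0,1)$ by
$$c_\mp\int_1^{1/(1-b_\pm)}(t-1)^\gamma t^{\gamma-1}dt=c_\pm\int_0^1(1-t)^\gamma t^{\gamma-1}dt. \tag{1.6}$$
The substitution $s=(\rho t)^{2\gamma}$ in (1.5) shows that $\lambda_\pm-1/(2\gamma)$ has the sign of $b-b_\pm$. The threshold is $b^*=\max\{b_+,b_-\}$.

Knight (1998) extended Smirnov's theory to $L_1$ regression, where the design does not react to the data. Non-normal limits for recursions of Robbins–Monro type were obtained by Kersting (1978) and, for constant steps at flat minima, by Zhang, Mao and Mukherjee (2026). Those recursions do not re-use the whole past, as (1.2) does. The exponent $1/(2\gamma)$ also occurs in active learning from binary responses (Castro and Nowak (2008)), where Ramdas and Singh (2013) attain it without knowing $\gamma$, up to logarithmic factors. Process (1.2) uses the real responses, does not involve $\gamma$, and loses no logarithm. We know of no earlier rates for it when $\gamma\ne1$ or $c_+\ne c_-$.

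Section 2 treats $b>b^*$ and Section 3 treats $b<b^*$. Section 4 gives the limit distribution. Section 5 contains an extension and some unsettled cases.

## 2. The case $b>b^*$.

**THEOREM 2.1.** Assume (1.1)–(1.4) and $b>b^*$. Then $n^{1/(2\gamma)}(x_n-x_0)$ is bounded in probability, and
$$x_n-x_0=O\big((n^{-1}\log\log n)^{1/(2\gamma)}\big)\quad\text{a.s.}$$

**PROPOSITION 2.1.** If $c_+=c_-$, then $b^*$ is a strictly decreasing function of $\gamma$. It tends to $1$ as $\gamma\to0$, equals $1/2$ at $\gamma=1$, and tends to $3-2\sqrt2$ as $\gamma\to\infty$.

Thus any $R\le\beta$ for which the process converges gives the rate of the sample quantile for every $\gamma$. If $c_+=c_-$, the classical condition $R<2\beta$ suffices for every $\gamma\ge1$.

In all proofs we take $x_0=\alpha=0$. The letters $c$ and $C$ denote positive nonrandom constants which may change from line to line. The symbols $o$ and $O$, and the phrase "large $n$", may depend on the sample path. We write $z^\pm=\max\{\pm z,0\}$.

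By (1.3), $P\{s_k\le u\mid\mathcal B_{k-1}\}=q+v(x_k,u)$, where
$$v(x,u)=\psi(u-\rho x)+o(|x|^\gamma+|u|^\gamma). \tag{2.1}$$
Put
$$N_n(u)=\sum_{k\le n}\big(1\{s_k\le u\}-q\big),\qquad S_n=-N_n(0),\qquad W_n=S_n+\sum_{k\le n}v(x_k,0),$$
$$T_n^\pm=\sum_{k\le n}(x_k^\pm)^\gamma,\qquad T_n=T_n^++T_n^-.$$
For $n\ge n_0$ we have $x_{n+1}>u$ if and only if $N_n(u)<0$. In particular, $x_{n+1}>0$ if and only if $S_n>0$.

The sequence $W_n$ is a martingale with increments bounded by $1$, and their conditional variances tend to $pq$ a.s. Doob's inequality on dyadic blocks gives
$$E\max_{k\le n}k^{-\nu}|W_k|\le Cn^{1/2-\nu}\ \ (0<\nu<\tfrac12),\qquad E\sup_{k\ge n}k^{-\nu}|W_k|\le Cn^{1/2-\nu}\ \ (\nu>\tfrac12). \tag{2.2}$$

We shall also use the following invariance principle (see Durrett and Resnick (1978)). Suppose a sequence of martingales has uniformly bounded increments, and for each $t$ the first $\lfloor nt\rfloor$ conditional variances of the $n$-th martingale sum to $npqt+o_P(n)$. Then its value at time $\lfloor nt\rfloor$, divided by $\sqrt n$, converges as a process to a Brownian motion $B$ with $\operatorname{Var}B(1)=pq$.

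**LEMMA 2.1.** Almost surely, for every $\eta>0$ there is a $\delta>0$ such that, for all large $n$ and all $|u|\le\delta$,
$$\Big|N_n(u)+W_n-\sum_{k\le n}\psi(u-\rho x_k)\Big|\le\eta\,(n|u|^\gamma+T_n+\sqrt n). \tag{2.3}$$
Consequently
$$S_n=W_n-\sum_{k\le n}\psi(-\rho x_k)+o(T_n+\sqrt n), \tag{2.4}$$
$$\sum_{k\le n}\psi(x_{n+1}-\rho x_k)=W_n+o(n|x_{n+1}|^\gamma+T_n+\sqrt n). \tag{2.5}$$

Proof. Let $\xi_k=|1\{s_k\le u\}-1\{s_k\le0\}|$. Its conditional mean is $\pi_k=|v(x_k,u)-v(x_k,0)|$. For every real $r$, $\exp\{r\sum\xi_k-(e^r-1)\sum\pi_k\}$ is a supermartingale. Taking $r=\log(1\pm\eta)$ with $\eta<1$ gives
$$P\Big\{\Big|\sum_{k\le n}(\xi_k-\pi_k)\Big|>\eta\sum_{k\le n}\pi_k+n^{1/4}\Big\}\le2\exp(-cn^{1/4}).$$
Apply this to each $u$ in a grid of mesh $n^{-1-1/\gamma}$ in $[-1,1]$, and use the Borel–Cantelli lemma.

Now choose $\delta$ small and use (2.1) for the indices with $|x_k|\le\delta$. For these, $\pi_k\le C(|u|^\gamma+|x_k|^\gamma)$. The finitely many other indices contribute $O(1)$. This proves (2.3), with $C\eta$ in place of $\eta$, at the grid points in $[-2\delta,2\delta]$. Between adjacent grid points $N_n$ is monotone and the other terms vary by $O(1)$, so (2.3) follows.

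Taking $u=0$ gives (2.4). Since $N_n(x_{n+1}-)<0\le N_n(x_{n+1})$, we also get (2.5). ∎

When $\rho>0$, (2.4) reads
$$S_n=W_n+(R\rho)^\gamma(c_+T_n^+-c_-T_n^-)+o(T_n+\sqrt n). \tag{2.6}$$

**LEMMA 2.2.** Let $0<\mu<1/\gamma$ and $\nu=1-\gamma\mu$.

(a) If $\rho>0$ and $\mu<\lambda_\pm$, then for that sign, almost surely,
$$\max_{k\le n}(k^\mu x_k^\pm)^\gamma\le C\max_{k\le n}k^{-\nu}(W_k^\pm+\sqrt k)+O(1).$$

(b) If $\rho\le0$, the same holds with $|x_k|$ and $|W_k|$ in place of $x_k^\pm$ and $W_k^\pm$.

Proof. (a) We treat the plus sign. It suffices to bound $x=x_{n+1}$ at those large $n$ for which $(n+1)^\mu x_{n+1}$ is a positive record. For such $n$ we have $x_k\le x\,(k/(n+1))^{-\mu}$ for all $k\le n$. Hence $T_n^+\le Cnx^\gamma$, and
$$\sum_{k\le n}\psi(x-\rho x_k)\ge x^\gamma\sum_{k\le n}\psi\big(1-\rho(k/(n+1))^{-\mu}\big)=nx^\gamma\big(I_+(\mu)+o(1)\big).$$
Since $S_n>0$, (2.6) gives $T_n^-\le C(W_n^++T_n^++\sqrt n)$. Since $I_+(\mu)>0$, (2.5) now gives $nx^\gamma\le C(W_n^++\sqrt n)$, as required.

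(b) Consider records of $k^\mu|x_k|$, again with $x=x_{n+1}$. Then $T_n\le Cn|x|^\gamma$, so (2.4) and (2.5) give
$$\sum_{k\le n}\big[\psi(x-\rho x_k)-\psi(-\rho x_k)\big]=S_n+o(n|x|^\gamma+\sqrt n).$$
Every term on the left has the sign of $x$. For $k\ge n/2$ we have $|x_k|\le C|x|$, so the term has modulus at least $c|x|^\gamma$. Thus $n|x|^\gamma\le C(|S_n|+\sqrt n)$.

If $\rho=0$, (2.4) completes the proof. If $\rho<0$, then $v(x_k,0)$ has the sign of $x_k$ for large $k$. So the increment of $S$ is at most that of $W$ when $S>0$, and at least that of $W$ when $S\le0$. Going back to the last change of sign gives $|S_n|\le2\max_{k\le n}|W_k|+O(1)$, which suffices. ∎

Proof of Theorem 2.1. Choose $\mu$ with $1/(2\gamma)<\mu<\min\lambda_\pm$, so that $\nu<1/2$. Lemma 2.2 and (2.2) give
$$\max_{k\le n}(k/n)^\mu|x_k|=O_P(n^{-1/(2\gamma)}). \tag{2.7}$$
For the almost sure bound, use instead the law of the iterated logarithm for martingales with bounded increments, $W_n=O(\sqrt{n\log\log n})$. ∎

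Proof of Proposition 2.1. Put $w_0=b^*/(1-b^*)^2$. The substitution $w=t|t-1|$ turns (1.6) into
$$\int_0^{w_0}w^{\gamma-1}\,\frac{1-(1+4w)^{-1/2}}2\,dw=\int_0^{1/4}w^{\gamma-1}(1-4w)^{-1/2}dw.$$
On $(0,1/4)$ the left integrand is smaller than the right one, so $w_0>1/4$. The difference of the integrands, each extended by zero, therefore changes sign once, at $1/4$. If $\gamma'>\gamma$, multiplying this difference by $(4w)^{\gamma'-\gamma}$ makes its integral positive. Hence $w_0$ is strictly decreasing in $\gamma$.

For any fixed upper limit greater than $1/4$, the left side dominates as $\gamma\to\infty$. As $\gamma\to0$ it stays bounded while the right side diverges. So $w_0$ decreases from $\infty$ to $1/4$, and $b^*$ decreases from $1$ to $3-2\sqrt2$. The value at $\gamma=1$ follows directly from (1.6). ∎

## 3. The case $b<b^*$.

**THEOREM 3.1.** Assume (1.1)–(1.4), $b<b^*$ and $b\ne\min\{b_+,b_-\}$. Almost surely there is a sign $\pm$ with $b<b_\pm$ such that $\pm(x_n-x_0)>0$ for all large $n$ and
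$$\frac{\log|x_n-x_0|}{\log n}\to-\lambda_\pm>-\frac1{2\gamma}.$$
If the remainder in (1.3) is $O((|t|+|x-x_0|)^{\gamma'})$ for some $\gamma'>\gamma$, then $n^{\lambda_\pm}(x_n-x_0)$ converges a.s. to a finite nonzero limit.

**Example 3.1.** Suppose the error density jumps from $c_-$ to $c_+$ at its $p$-th quantile. Then $\gamma=1$ and
$$b_\pm=\frac{\sqrt{c_\pm}}{\sqrt{c_+}+\sqrt{c_-}}.$$
If $c_-=4c_+$, the threshold for the rate $n^{-1/2}$ is $2/3$ rather than $1/2$. If in addition $1/3<\beta/R<2/3$, then almost surely all but finitely many of the $x_n$ lie below $x_0$. In a dosage problem, only finitely many patients would receive more than the target dose.

The proof follows a pattern used by Pemantle (1990) for unstable equilibria: a fluctuation moves the process away, and with positive probability it never returns. Here the whole past has to be controlled at the moment of departure.

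**LEMMA 3.1.** Suppose $\lambda_+<\mu<1/(2\gamma)$, and put $\nu=1-\gamma\mu>1/2$. For each $L>0$ there is a nonrandom $\varepsilon>0$ for which the following holds almost surely. If infinitely many $n$ satisfy
$$S_n\ge\sqrt n,\qquad T_n\le LS_n, \tag{3.1}$$
$$|W_m-W_n|\le\varepsilon\sqrt n\,(m/n)^\nu\quad\text{for all }m\ge n, \tag{3.2}$$
then $\liminf m^\mu x_m>0$. The same holds with $\lambda_-,-S_n,-x_m$ in place of $\lambda_+,S_n,x_m$.

Proof. Take a large $n$ satisfying (3.1) and (3.2). With $a>0$ to be chosen, put
$$e_k=(aS_n/n)^{1/\gamma}(k/n)^{-\mu}.$$
By (2.4), $S_n/n\to0$, so (2.3) applies at $e_k$ for all $k\ge n$.

We prove by induction that $x_k>e_k$ for $k>n$. Let $m\ge n$, and suppose this holds for $n<k\le m$. Put $u=e_{m+1}$ and $D=mu^\gamma$. Then
$$D\ge\tfrac12aS_n(m/n)^\nu\ge\tfrac12a\max\{S_n,\sqrt m\}. \tag{3.3}$$
Using (2.3) at $(m,u)$ and at $(n,0)$, we get
$$\begin{aligned}N_m(u)\le{}&-S_n-(W_m-W_n)+\sum_{k\le n}\big[\psi(u-\rho x_k)-\psi(-\rho x_k)\big]\\&+\sum_{n<k\le m}\big[\psi(u-\rho x_k)+2\eta x_k^\gamma\big]+2\eta(D+T_n+\sqrt m).\end{aligned}$$

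By continuity and homogeneity, $\psi(u-\rho x)-\psi(-\rho x)\le|x|^\gamma/(4L)+C_Lu^\gamma$. So the first sum is at most $(1/4+C_La)S_n$.

Given $\eta'>0$, every small enough $\eta$ satisfies
$$\psi(u-\rho x)+2\eta x^\gamma\le\psi(u-\rho e)+\eta'e^\gamma\qquad\text{whenever }x\ge e\ge u>0.$$
To see this, scale to $e=1$. Since $\rho>0$, the left side tends to $-\infty$ as $x\to\infty$, uniformly in $u\le1$ and small $\eta$. For bounded $x$, use monotonicity.

Since $-\psi(u-\rho e_k)\le Ce_k^\gamma$, the second sum is therefore at most
$$\sum_{k\le m}\big[\psi(u-\rho e_k)+\eta'e_k^\gamma\big]+C\sum_{k\le n}e_k^\gamma\le D\big(I_+(\mu)+C\eta'+o(1)\big)+CaS_n.$$

Choose $a$ so that $(C_L+C)a\le3/4$, and then choose $\eta'$ and $\eta$ small. Since $I_+(\mu)<0$, (3.1) and (3.3) give
$$N_m(u)\le|W_m-W_n|-\tfrac12|I_+(\mu)|D.$$
With $\varepsilon=a|I_+(\mu)|/5$ this is negative, so $x_{m+1}>e_{m+1}$. The other sign is treated in the same way. ∎

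Proof of Theorem 3.1. Note that $0<\rho<1$.

*Step 1: events which imply (3.1).* Let $\sigma_k=1$ if $S_{k-1}>0$, and $\sigma_k=-1$ otherwise. Put $\widetilde W_n=\sum_{k\le n}\sigma_k(W_k-W_{k-1})$. We have $|S_k|-|S_{k-1}|\ge\sigma_k(S_k-S_{k-1})$. Also $-\sigma_kv(x_k,0)\ge c|x_k|^\gamma$ for large $k$. Summing,
$$|S_n|\ge\widetilde W_n+cT_n-O(1). \tag{3.4}$$

If $b<\min b_\pm$, let $A_n=\{\widetilde W_n\ge2\sqrt n\}$. For large $n$, $A_n$ implies (3.1) for $S_n$ or for $-S_n$, with $L=1/c$.

Otherwise we may assume $b_-<b<b_+$, the remaining case being symmetric. Choose $\mu_1\in(1/(2\gamma),\lambda_-)$, and put
$$\nu_1=1-\gamma\mu_1<\tfrac12,\qquad U_n=\max_{k\le n}(n/k)^{\nu_1}W_k^-.$$
Lemma 2.2(a) gives $T_n^-\le C(U_n+\sqrt n)$ for large $n$. By (2.6), there is a constant $K$ such that $S_n\ge W_n-K(U_n+\sqrt n)$ for large $n$. In this case let
$$A_n=\{W_n>KU_n+(K+1)\sqrt n,\ \ \widetilde W_n\ge-K'\sqrt n\},$$
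with $K'$ to be chosen. By (3.4), for large $n$ this event implies (3.1), with $L=(K'+2)/c$.

*Step 2: these events and (3.2) occur together infinitely often.* Let $A\in\bigcup_j\mathcal B_j$ have positive probability. We claim that $\liminf P(A_n\mid A)\ge c_0>0$, with $c_0$ independent of $A$.

In the first case this follows from the invariance principle for $\widetilde W$. In the second case, the invariance principle and (2.2) show that the first condition in $A_n$ has lower limiting probability at least
$$P\Big\{B(1)>K\sup_{t\le1}t^{-\nu_1}B(t)^-+K+1\Big\}.$$
This is positive, because adding a large positive drift makes the event likely and gives an equivalent law on $[0,1]$. By Chebyshev's inequality, the second condition fails with upper limiting probability at most $1/K'^2$. Taking $K'$ large proves the claim.

Fix $\nu>1/2$ and $\varepsilon>0$, and let $A_n'$ be the event (3.2). Given $A\cap A_n\in\mathcal B_n$, the sequence $W_m-W_n$, $m\ge n$, is still a martingale. The invariance principle and (2.2) give
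$$\liminf P(A_n'\mid A\cap A_n)\ge P\Big\{\sup_{t\ge1}t^{-\nu}|B(t)-B(1)|<\varepsilon\Big\}=c_1>0.$$
Let $G$ be the event that $A_n\cap A_n'$ occurs infinitely often. Then $P(G\cap A)\ge c_0c_1P(A)$ for all such $A$. Approximating $G^c$ by these events gives $P(G)=1$.

*Step 3: the exponent.* For each sign with $b<b_\pm$ choose $\mu_\pm\in(\lambda_\pm,1/(2\gamma))$. Apply Step 2 with the smallest of the corresponding values of $\nu$ and $\varepsilon$ in Lemma 3.1. Then, for one such sign, $\liminf(\pm m^{\mu_\pm}x_m)>0$. Letting $\mu_\pm\downarrow\lambda_\pm$ along a sequence gives the eventual sign and the lower bound on $|x_n|$.

If $\mu<\lambda_\pm$, then $\nu>1/2$ in Lemma 2.2(a), and its right side is a.s. bounded. This gives the matching upper bound.

*Step 4: the limit.* Assume the stronger remainder. Say the sign is plus, and write $\lambda=\lambda_+$. On the grid of Lemma 2.1, Azuma's inequality gives
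$$N_n(u)=\sum_{k\le n}v(x_k,u)+O(\sqrt n\log n).$$
Use the grid points on either side of $x_{n+1}$. Since $x_n=n^{-\lambda+o(1)}$ and $\gamma\lambda<1/2$, there is a $\kappa\in(0,1/4)$ with
$$\sum_{k\le n}\psi(x_{n+1}-\rho x_k)=O(n^{1-2\kappa}x_{n+1}^\gamma). \tag{3.5}$$

Put $d_k=k^{-\lambda}(2+k^{-\kappa})$ and $d_k'=k^{-\lambda}(2-k^{-\kappa})$. For large $n$,
$$\sum_{k\le n}\psi(1-\rho d_k/d_{n+1})\le-cn^{1-\kappa},\qquad\sum_{k\le n}\psi(1-\rho d_k'/d_{n+1}')\ge cn^{1-\kappa}. \tag{3.6}$$
Indeed, with $k^{-\lambda}$ in place of $d_k$ the sum is $O(n^{\gamma\lambda})$, because $I_+(\lambda)=0$ and its integrand is monotone. Passing to $d_k$ lowers every term, and passing to $d_k'$ raises every term. The change is at least $cn^{-\kappa}$ per term for $k/n$ in a fixed small interval on which the argument of $\psi$ stays away from zero.

By (3.5) and (3.6), $x_k/d_k'$ has only finitely many upper records. So $z^*=\limsup n^\lambda x_n$ is finite. Likewise $x_k/d_k$, started at an index beyond which $x_k>0$, has only finitely many lower records. Here the omitted terms contribute $O(1)$, while $n^{1-\kappa}x_{n+1}^\gamma\to\infty$. So $z^*>0$.

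Take a subsequence along which $n^\lambda x_{n+1}\to z^*$, and put $f_n(s)=n^\lambda x_{\lceil ns\rceil}$ on $(0,1]$. Then $|f_n(s)|=O(s^{-\lambda})$ uniformly, and $\limsup f_n(s)\le z^*s^{-\lambda}$. By (3.5),
$$\int_0^1\big[\psi(z^*-\rho f_n(s))-\psi(z^*-\rho z^*s^{-\lambda})\big]ds\to0.$$
The negative part of the integrand tends to zero in $L^1$, by dominated convergence. Hence so does the integrand, and $f_n\to z^*s^{-\lambda}$ in measure.

Fix $0<z<z^*$ and put $e_k=zd_k/2$. For large $n$ in the subsequence,
$$\sum_{k\le n}\psi(u-\rho x_k)\le\sum_{k\le n}\psi(u-\rho e_k)\qquad\text{for }0\le u\le e_n,$$
because after scaling the two sides converge uniformly to strictly ordered continuous limits. If $m\ge n$ were the first index with $x_{m+1}<e_{m+1}$, we would have
$$\sum_{k\le m}\psi(x_{m+1}-\rho x_k)\le\sum_{k\le m}\psi(e_{m+1}-\rho e_k)\le-cm^{1-\kappa}x_{m+1}^\gamma,$$
contrary to (3.5). Hence $\liminf n^\lambda x_n\ge z$, and $n^\lambda x_n\to z^*$. ∎

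## 4. The limit distribution.

Suppose $b>b^*$. Fix $\mu$ with $1/(2\gamma)<\mu<\min\lambda_\pm$, and put $\nu=1-\gamma\mu$. Call a function $X$ on $(0,\infty)$ *admissible* if it is continuous and $t^\mu X(t)\to0$ as $t\downarrow0$. With $B$ the Brownian motion of Section 2, consider the equation
$$\int_0^t\psi\big(X(t)-\rho X(s)\big)\,ds=B(t),\qquad t>0. \tag{4.1}$$

**THEOREM 4.1.** Assume (1.1)–(1.4) and $b>b^*$. Put $X_n(t)=n^{1/(2\gamma)}(x_{\lfloor nt\rfloor+1}-x_0)$.

(a) The sequence $X_n$ is tight in $D(0,\infty)$, and every limit in distribution is an admissible solution of (4.1). In particular, $x_n-x_0$ is not $o_P(n^{-1/(2\gamma)})$.

(b) If also $b\le1$, then for almost every $B$ equation (4.1) has exactly one admissible solution $X$, and $X_n\to X$ in distribution. Thus $n^{1/(2\gamma)}(x_n-x_0)$ converges in distribution to $X(1)$.

**Example 4.1.** If $R=\beta$, then $X(1)=\psi^{-1}(B(1))$, which is one of Smirnov's laws. If $\gamma=1$ and $c_+=c_-=f$, the equation is linear. Then $X(1)$ is normal with variance $pq/(f^2R^2(2b-1))$, as one would expect from the Robbins–Monro process.

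Proof of Theorem 4.1(a). Apply (2.7) with an exponent $\mu_0\in(1/(2\gamma),\mu)$. For every $t_1$, $\sup_{t\le t_1}t^{\mu_0}|X_n(t)|$ is bounded in probability. Put
$$\Phi_n(t,u)=\int_0^t\psi(u-\rho X_n(s))\,ds.$$
By (2.5), uniformly on compact subsets of $(0,\infty)$,
$$\Phi_n(t,X_n(t))=n^{-1/2}W_{\lfloor nt\rfloor}+o_P(1).$$

Restrict to the event that the above supremum is at most a given constant. There the functions $\Phi_n$ are equicontinuous for $t\le t_1$ and bounded $u$. Moreover, for fixed $\varepsilon,t_0>0$, the difference $\Phi_n(t,u+\varepsilon)-\Phi_n(t,u)$ is bounded away from zero for $t\ge t_0$ and bounded $u$, as the part of the integral over $[t_0/2,t_0]$ shows.

Hence $X_n$ inherits asymptotic equicontinuity from $n^{-1/2}W_{\lfloor nt\rfloor}$, which converges to $B$. The pair is tight. Every limit $X$ is admissible, and dominated convergence gives (4.1). The last assertion holds because $X\equiv0$ is not a solution. ∎

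For (b) we show that the largest and smallest solutions have the same long-run averages. Deducing equality from order and stationarity is familiar in the theory of monotone random systems; see Chueshov and Scheutzow (2004).

Proof of Theorem 4.1(b). Let $\Lambda Y(t)$ be the unique $u$ with $\int_0^t\psi(u-\rho Y(s))ds=B(t)$. Since $\rho\ge0$, the map $\Lambda$ preserves order. Put $I=\min I_\pm(\mu)>0$ and
$$e(t)=t^{-\mu}\Big(I^{-1}\sup_{s\le t}s^{-\nu}|B(s)|\Big)^{1/\gamma}.$$
Almost surely $e$ is admissible and tends to zero at infinity. For $s\le t$ we have $e(s)\le e(t)(s/t)^{-\mu}$, and also $I\,t\,e(t)^\gamma\ge|B(t)|$. Therefore $\Lambda e\le e$ and $\Lambda(-e)\ge-e$.

The iterates $\Lambda^je$ decrease to a function $\overline X$, and the iterates $\Lambda^j(-e)$ increase to a function $\underline X\le\overline X$. By dominated convergence both solve (4.1). Both are continuous, being roots of jointly continuous functions strictly increasing in $u$. So both are admissible.

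We claim that
$$Y\text{ admissible and }\Lambda Y\le Y\quad\Longrightarrow\quad Y\ge\underline X. \tag{4.2}$$
Suppose $s^\mu Y(s)$ attains a negative minimum over $(0,t]$ at $r$. Then
$$B(r)\le\int_0^r\psi(Y(r)-\rho Y(s))\,ds\le-I\,r\,|Y(r)|^\gamma.$$
It follows that $Y\ge-e$, and iterating $\Lambda$ proves (4.2). By this and the symmetric statement, every admissible solution lies between $\underline X$ and $\overline X$.

Replacing $B(t)$ by $a^{-1/2}B(at)$ replaces $\overline X(t)$ by $a^{1/(2\gamma)}\overline X(at)$, and similarly for $\underline X$. Brownian scaling is ergodic. So for $Z=\overline X$ and for $Z=\underline X$,
$$\frac1{\log t}\int_1^t\arctan\big(s^{1/(2\gamma)}Z(s)\big)\frac{ds}s\to E\arctan Z(1)\quad\text{a.s.} \tag{4.3}$$

Since $\overline X$ is bounded on $[2,\infty)$, there is a constant $H$ such that, with positive probability,
$$\int_0^2\big[\psi(\overline X(t)-\rho\underline X(s))-\psi(\overline X(t)-\rho\overline X(s))\big]ds<H\quad\text{for all }t\ge2. \tag{4.4}$$
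Let $Y$ be the smallest solution for the path $B(t)+H\min\{(t-1)^+,1\}$. By the Cameron–Martin theorem, the law of this path is equivalent to that of $B$. So the average in (4.3), formed from $Y$, tends a.s. to $E\arctan\underline X(1)$. Also $\Lambda Y\le Y$, so $Y\ge\underline X$ by (4.2).

On the event (4.4) we have $Y>\overline X$ throughout $[2,\infty)$. For if $t\ge2$ were the first time with $Y(t)\le\overline X(t)$, then
$$B(t)+H\le\int_0^2\psi(\overline X(t)-\rho\underline X(s))\,ds+\int_2^t\psi(\overline X(t)-\rho\overline X(s))\,ds<B(t)+H.$$
Comparing averages on this event gives $E\arctan\underline X(1)\ge E\arctan\overline X(1)$. Since $\underline X\le\overline X$, we get $\underline X(1)=\overline X(1)$ a.s. Scaling and continuity give $\underline X=\overline X$. Convergence now follows from (a). ∎

## 5. Remarks.

The theorems extend to the max-min combinations of shifted quantiles which Hanson and Russo (1986) use to impose safety constraints. Suppose that their process converges a.s. to $x_0$, that $F_x$ is weakly continuous at $x_0$, and that the relevant quantiles of $F_{x_0}$ are unique. Suppose also that exactly one of them meets its target at $x_0$, and that this one satisfies (1.3). Each $x_{n+1}$ is one of the candidates (1.2) formed from the individual quantiles, and only one candidate tends to $x_0$. So (1.2) holds for that quantile from some random index on, which is all that we assumed.

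If $\gamma<1/2$ and $b>b^*$, the quantile process converges faster than $1/n$. Compare the Robbins–Monro quantile recursion $x_{n+1}=x_n-a_n(1\{y_n>\alpha\}-q)$ with nonrandom gains $a_n>0$. Its steps have length at least $a_n\min\{p,q\}$. The rate $n^{-1/(2\gamma)}$ would therefore force $\sum a_n<\infty$, and the recursion could not then reach a distant root.

We have not determined the exact order at $b=b^*$, nor the almost sure behavior at $b=\min\{b_+,b_-\}$. For $b>1$ we have the rate and the limiting equation. However, $\Lambda$ then reverses order, and we have not proved that the limit distribution is unique.

## REFERENCES

Castro, R.M. and Nowak, R.D. (2008). Minimax bounds for active learning. *IEEE Trans. Inform. Theory* **54** 2339–2353.

Chueshov, I. and Scheutzow, M. (2004). On the structure of attractors and invariant measures for a class of monotone random systems. *Dyn. Syst.* **19** 127–144.

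Chung, K.L. (1954). On a stochastic approximation method. *Ann. Math. Statist.* **25** 463–483.

Durrett, R. and Resnick, S.I. (1978). Functional limit theorems for dependent variables. *Ann. Probab.* **6** 829–846.

Hanson, D.L. and Russo, R.P. (1981). A new stochastic approximation procedure using quantile curves. *Z. Wahrsch. verw. Gebiete* **56** 145–162.

Hanson, D.L. and Russo, R.P. (1986). Stochastic approximation for functionals. In *Adaptive Statistical Procedures and Related Topics* (J. Van Ryzin, ed.). IMS Lecture Notes Monogr. Ser. **8**.

Kersting, G. (1978). A weak convergence theorem with application to the Robbins–Monro process. *Ann. Probab.* **6** 1015–1025.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* **26** 755–770.

Major, P. and Révész, P. (1973). A limit theorem for the Robbins–Monro approximation. *Z. Wahrsch. verw. Gebiete* **27** 79–86.

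Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* **18** 698–712.

Ramdas, A. and Singh, A. (2013). Algorithmic connections between active learning and stochastic convex optimization. In *Algorithmic Learning Theory (ALT 2013)*. Springer.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

Sacks, J. (1958). Asymptotic distribution of stochastic approximation procedures. *Ann. Math. Statist.* **29** 373–405.

Smirnov, N.V. (1952). Limit distributions for the terms of a variational series. *Amer. Math. Soc. Translation* No. 67.

Zhang, J., Mao, C. and Mukherjee, D. (2026). Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384.
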